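\documentclass[10pt]{llncs}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,latexsym}

\newenvironment{tab}{\begin{tabbing}
MMMM\=aaa\=aaa\=aaa\=aaa\=aaa\= \kill}{\end{tabbing}}
\newcommand{\V}[1]{\mbox{\textsl{#1}}}
\newcommand{\M}[1]{\mbox{\texttt{#1}}}
\newcommand{\K}[1]{\mbox{\textbf{#1}}}
\newcommand{\nbh}{\V{nbh}}
\newcommand{\CS}{\V{CS}}
\newcommand{\pos}{\V{pos}}
\newcommand{\col}{\V{col}}
\newcommand{\seen}{\V{seen}}
\newcommand{\job}{\V{job}}
\newcommand{\boks}{\hfill$\Box$}

\begin{document}
\begin{center}
{\Large Partial mutual exclusion with optimal failure locality\\
and local waiting times}\\
\mbox{}\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Partial mutual exclusion is the dining philosophers problem in which a
process gets a new set of neighbours for every critical section. We
consider possibly infinitely many processes, numbered by natural
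numbers, that communicate by asynchronous messages and have at most $d$
neighbours at a time. We give a deterministic algorithm in which process
$p$ waits no longer than
$O(d^3\Gamma+(d^{O(\log d)}+\log^*p)\Delta)$. Here $\Delta$ and $\Gamma$
bound the message delays and the critical sections \emph{within distance
two of $p$}. All other processes may crash or be arbitrarily slow. The
distance two is optimal, and so is the term $\log^*p$ if only neighbours
communicate. The earlier bounds known to us for this failure locality
are at least linear in the number of processes, even without failures.
We also show that every algorithm for the problem can be given failure
locality two, while its failure-free waiting time, measured in units
$\Gamma+\Delta$, grows only by a constant factor and a term $O(d)$. When
$d$ is known, this yields a second algorithm with failure locality two,
with failure-free waiting time $O(d^2(\Gamma+\Delta)+\Delta\log^*p)$.
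\end{abstract}

\medbreak\noindent Key words: Dining philosophers; distributed
algorithms; failure locality; response time; starvation freedom

\section{Introduction}

In partial mutual exclusion, the environment can give an idle process a
finite set \nbh\ of other processes, its neighbours. The process must
then execute its critical section \CS\ once and become idle again. We
call such a passage a \emph{job}. Two jobs \emph{conflict} if the
process of each is a neighbour of the other. The safety requirement is
\begin{tab}
\V{PMX}: \> conflicting jobs are never in \CS\ together.
\end{tab}
The problem descends from the dining philosophers \cite{Dij71} and the
drinking philosophers \cite{ChM84}, who live on a fixed finite graph.
Hesselink \cite{Hes11} formulated it for infinitely many processes with
changing neighbours, and gave a solution that is starvation free when
all processes keep running. He left fault tolerance open, and noted that
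performance may suffer when many conflicting processes start together.

In an infinite system, these two concerns become one. We cannot expect
that no process fails, or that one bound holds for all delays. Moreover,
a waiting time proportional to the number of processes is no guarantee
at all. A process needs a bound that holds whenever its own surroundings
behave well.

To make this precise, we call two conflicting jobs \emph{rivals} if
their lifetimes overlap. The \emph{vicinity} of a job $J$ of process $p$
is the set
\[ V(J)\;=\;\{p\}\cup\nbh(J)\cup\bigcup\{\nbh(K)\mid K
   \mbox{ is a rival of }J\}\ . \]
On a fixed graph, its members have distance at most two from $p$. An
algorithm has \emph{failure locality two} if a job completes whenever no
process in its vicinity crashes. Crashes are not detectable. Failure
locality was introduced by Choy and Singh \cite{ChS95}. Deterministic
algorithms can achieve distance two, but not distance one
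\cite{ChS96,TsB94}.

So far, the optimal distance has come with long waiting times. On a
graph with $n$ processes, the algorithm of Tsay and Bagrodia
\cite{TsB94} needs time $O(n)$ without failures and $O(n^2)$ with
failures. The algorithms with a bound in terms of the degree have a
larger failure locality. We show in two ways that this trade-off is not
inherent.

Let $d\ge 2$ be a bound on the sizes of all sets \nbh. Our main result
is a deterministic algorithm, which need not know $d$, in which a job of
process $p$ enters \CS\ within time
\[ O\bigl(d^3\,\Gamma+(d^{O(\log d)}+\log^*p)\,\Delta\bigr)\ , \]
provided that, in its vicinity, messages take at most $\Delta$ and
critical sections at most $\Gamma$ (Theorem \ref{main}). Outside the
vicinity, processes may crash, or stall and resume at the worst possible
moments. For fixed $d$, this is optimal up to a constant factor among
deterministic algorithms in which only neighbours communicate. We do not
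know whether the dependence on $d$ can be made polynomial.

The second result concerns the traditional measure, the waiting time in
executions without failures. We transform an arbitrary solution into one
with failure locality two and essentially the same waiting time (Theorem
\ref{transform}). If the processes know $d$, we thus obtain failure
locality two together with the failure-free waiting time
$O(d^2(\Gamma+\Delta)+\Delta\log^*p)$ (Theorem \ref{quadratic}). This is
a different algorithm, and we claim no time bound for it when there are
failures.

\subsection{Sketch of a solution}

Failure locality two requires that a process that is held up by a
neighbour does not keep its other neighbours waiting. A job therefore
proceeds by \emph{attempts}. An attempt waits only for replies of
neighbours and for their critical sections. When it meets an obstacle,
it gives up everything it holds. The job then waits for the end of the
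obstructing attempt, and tries again. The problem is to bound the number
of attempts.

Priority by age gives no such bound, because a chain of ever older jobs
can be arbitrarily long. Priority by colour has short chains, but lets a
stream of new jobs defeat an old one forever. The classical remedy is a
doorway at which new jobs wait for old ones, and this waiting increases
the failure locality.

We use a doorway at which no job waits for another job to complete. A
job takes a snapshot of the rivals it knows, and competes with these
only, in a tournament on the bits of a colour. When it wins, it
overrides all rivals that are missing from its snapshot. It may then
find that it is overridden itself. In that case it takes a new snapshot
and starts again. The key observation is that this happens at most once
for every neighbour, because all later snapshots of the neighbour
contain the job. A job therefore has at most $d(d+1)$ opponents in the
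tournament, however often it is overtaken.

\subsection{Restrictions}

The main algorithm respects the communication and memory restrictions of
\cite{Hes11}. A process sends messages only to its neighbours or in
reply. It stores data only about its neighbours and about processes that
have announced a job to it and not yet withdrawn it. Apart from this, an
idle process keeps a counter to name its jobs. We do not charge for
local computation.

We give up the first-come first-served order of \cite{Hes11}. This is
unavoidable. If $p_0$ crashes in \CS, and $p_1$, $p_2$, $p_3$ then
arrive one after the other, each in conflict with its predecessor, that
order blocks $p_3$. The scenario is taken from \cite{Hes12}. We also use
many more messages than \cite{Hes11}, and we do not treat aborting.

\subsection{Overview and verification}

Section \ref{algorithm} describes the main algorithm. We prove its
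safety in Section \ref{safety} and its waiting time in Section
\ref{liveness}. Section \ref{any} contains the transformation and the
quadratic algorithm. Conclusions are drawn in Section \ref{conclusion}.
The proofs are by hand and have not been checked with a proof assistant.
We have not tried to make the constants small.

\subsection{Related research}

On fixed graphs, waiting times independent of $n$ were first obtained by
Lynch \cite{Lyn81}. Styer and Peterson \cite{StP88} reach
$d^{O(\log d)}$, with a failure locality that grows with $d$. Choy and
Singh \cite{ChS95} reach $O(d^2)$ with failure locality four, and a
bound exponential in $d$ with failure locality three. These are bounds
for executions without failures, on graphs that have been coloured in
advance. Algorithms with failure locality two are given in
\cite{ChS96,TsB94,SPS00,AKW10}.

For changing conflicts, Awerbuch and Saks \cite{AwS90} obtain a waiting
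time polynomial in $d$ and in the length of the identifiers. Attiya,
Kogan and Welch \cite{AKW10} give two algorithms for mobile networks.
One has a waiting time polynomial in $d$ and $\log^*n$, and a failure
locality that grows like $\log^*n$. The other has failure locality two
and a waiting time polynomial in $n$. A recent bound for a randomized
algorithm in anonymous dynamic networks \cite{CDR25} is linear in $n$.
The wait-free locks of \cite{BeB22,Che26} use shared memory, and let
processes execute each other's critical sections.

Several of our ingredients are known. That a blocked process should
surrender its claims is the preemptive fork collection of
\cite{ChS95,TsB94}. Elimination by the bits of a name is familiar from
the ruling sets of \cite{AGLP89}. Our colouring is Linial's \cite{Lin92}
in the asynchronous form of Balliu et al.\ \cite{BFL24}, adapted to
unbounded process numbers. Section \ref{any} uses the tickets of Lamport
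\cite{Lam74}, the double doorway of \cite{ChS95}, the synchronizer of
\cite{Awe85}, and a colour reduction in the style of \cite{BEG18}. As
far as we know, the doorway with snapshots and the transformation of
Section \ref{any} are new.

\subsection{Messages and channels}

The processes are natural numbers. An execution is a sequence of atomic
commands with nondecreasing times. In an atomic command, a process gets
a job, handles a message, or leaves \CS. It then continues its code
until it must wait, enters \CS, or becomes idle. The processes have no
clocks. A crashed process executes no commands, and messages from or to
it need not be handled.

A set $S$ of processes is \emph{live} if every message between members
of $S$ is eventually handled, and no member stays in \CS\ forever. It is
\emph{timely} from time $t_0$ if, for all $t\ge t_0$, every message
between members that is in transit at $t$ is handled by $t+\Delta$, and
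every member that is in \CS\ at $t$ leaves it by $t+\Gamma$. Formally,
failure locality two means that every job with a live vicinity
completes. An execution is \emph{failure free} if the set of all
processes is timely from the start.

We assume that the messages from one process to another are handled in
the order of sending (FIFO). In \cite{Hes11}, they can pass each other.
In that case, let the sender queue its messages, and send the whole
queue as one packet whenever its previous packet has been acknowledged.
This gives FIFO channels with delay $3\Delta$. It involves only the two
endpoints, and needs no memory for unused channels.

\section{The Algorithm} \label{algorithm}

\subsection{A layered solution}

There are three layers. The colouring protocol gives every job a short
bit string \col. The inner protocol separates jobs that occur in each
other's snapshots. The outer protocol separates all other pairs of
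conflicting jobs. The code is in Figures \ref{fwd} and \ref{rcv}.

A job is identified with its name, which consists of its process and a
serial number. We write $\varepsilon$ for the empty string, and
$v\preceq w$ if $v$ is a prefix of $w$. Initially, $\job=\bot$ and
$\pos=\varepsilon$, and all sets are empty.

The set \V{known} holds the jobs that have been announced and not
withdrawn. By FIFO, it contains at most one job of each process. The
snapshot is the set \seen. We write $\seen[q]$ for the job of $q$ in
\seen, or $\bot$ if there is none.

\begin{figure}[t]
\begin{tab}
$\K{forward}(p)$:\\
10 \> get \nbh\ from the environment ; $\job:=$ a new name ;\\
   \> send $\M{notify}(\job)$ to all of \nbh\ .\\
11 \> compute \col\ as in Section \ref{colouring} .\\
12 \> $\seen:=\{K\in\V{known}\mid\mbox{the process of $K$ is in }\nbh\}$ .\\
13 \> \K{while} $\pos\ne\col$ \K{do}\\
   \>\> \K{if} $\pos\,0\preceq\col$ \K{then}\\
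14 \>\>\> \K{for} $K\in\seen$ \K{do} send $\M{claim}(\job,K,\pos)$
          to the process of $K$ \K{od} ;\\
   \>\>\> \K{await} all replies ;\\
   \>\>\> \K{if} some reply was \M{no} \K{then} \K{retreat}
          \K{else} $\pos:=\pos\,0$ \K{endif}\\
   \>\> \K{else}\\
15 \>\>\> \K{if} $(K,\job,\pos)\in\V{claims}$ for some $K\in\seen$ \K{then}\\
   \>\>\>\> add the process of one such $K$ to \V{wait} ; \K{retreat}\\
   \>\>\> \K{else} $\pos:=\pos\,1$ \K{endif}\\
   \>\> \K{endif} \K{od} .\\
16 \> \K{for} $q\in\nbh$ \K{do} send $\M{lock}(\seen[q])$ to $q$ \K{od} ;
      \K{await} all replies .\\
17 \> \K{if} $(q,X)\in\V{locks}$ for some $q\in\nbh$ and $X\ne\job$ \K{then}\\
   \>\> add one such $q$ to \V{wait} ; \K{retreat} ; \K{goto} 12 \K{endif} .\\
18 \> \CS\ .\\
19 \> send \M{ok} to all of \V{prom} ;
      send \M{release} and $\M{withdraw}(\job)$ to all of \nbh\ ;\\
   \> $\job:=\bot$ ; $\pos:=\varepsilon$ ;
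      $\nbh:=\seen:=\V{prom}:=\emptyset$ ;\\
   \> forget the colouring data ; \K{goto} 10 .\\[1ex]
\K{retreat}:\\
   \> $\pos:=\varepsilon$ ; send \M{release} to all of \nbh\ ;
      \K{await} $\V{wait}=\emptyset$ .
\end{tab}
\caption{The steps of a job}\label{fwd}
\end{figure}

\begin{figure}[t]
\begin{tab}
$\K{receive}(q,p)$:\\
\> $\M{notify}(K)\ \to$ add $K$ to \V{known} .\\
\> $\M{withdraw}(K)\ \to$ remove $K$ from \V{known} .\\
\> $\M{claim}(K,J,w)\ \to$ add $(K,J,w)$ to \V{claims} ;\\
\>\> \K{if} $J=\job\;\land\;K\in\seen\;\land\;w1\preceq\pos$\\
\>\> \K{then} reply \M{no} \K{else} reply \M{ok} \K{endif} .\\
\> $\M{lock}(X)\ \to$ add $(q,X)$ to \V{locks} ;\\
\>\> \K{if} $p$ is in \CS\ and $q\in\nbh$ \K{then} add $q$ to \V{prom}
     \K{else} reply \M{ok} \K{endif} .\\
\> $\M{ok}\ \to$ record the reply .\\
\> $\M{no}\ \to$ record the reply ; add $q$ to \V{wait} .\\
\> $\M{release}\ \to$ remove all entries received from $q$ from
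   \V{claims} and \V{locks} ;\\
\>\> remove $q$ from \V{wait} .
\end{tab}
\caption{How $p$, idle or not, handles the messages of $q$}\label{rcv}
\end{figure}

A \emph{cycle} begins at line 12, and lasts until the next execution of
line 12 or the end of the job. An \emph{attempt} begins when line 13 is
reached with $\pos=\varepsilon$, and ends when \M{release} is sent. It
\emph{fails} if it ends in \K{retreat}. During an attempt, \seen\ is
constant and \pos\ only grows. An attempt that reaches line 16 is the
last one of its cycle.

\subsection{The colouring protocol} \label{colouring}

The \emph{class} of a job is the least $h\ge1$ with $|\nbh|\le 2^h$. For
a given class $h$, we put $m=2^h$ and
\[ \ell_0=4h+6\ ,\qquad \ell_{i+1}=2^{\ell_i-2h-3}\ . \]
By induction, $\ell_i\ge 4h+6\ge 10$ and $\ell_{i+1}\ge 2^{\ell_i/2}$.
It follows that $\ell_{i+1}/4\ge 2^{\ell_i/4}$.

For $i\ge1$ and $\ell=\ell_i$, we fix functions
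$f_x:\{0,\dots,2m\ell-1\}\to\{0,\dots,2m-1\}$, one for every bit string
$x$ of length $\ell$, with the following property.
\begin{tab}
\V{CF}: \> If $x\notin Y$ and $|Y|\le m$, there is $j$ with
$f_x(j)\ne f_y(j)$ for all $y\in Y$.
\end{tab}
To see that they exist, choose all values uniformly and independently.
For given $x$ and $y_1,\dots,y_m\ne x$, each $j$ is unsuitable with
probability at most $1/2$. So \V{CF} fails with probability at most
$2^{(m+1)\ell}\,2^{-2m\ell}<1$. All processes use the lexicographically
first family that satisfies \V{CF}.

A job of process $p$ takes the least $s\ge1$ with $p<2^{\ell_s-1}$. The
growth of $\ell_i$ gives $s\le\max(1,\log^*p)$. The job computes strings
$x_s,\dots,x_0$, where $x_i$ has length $\ell_i$, and keeps them until
it ends. The string $x_s$ is a bit 1, followed by $p$ in binary, padded
with leading zeros. For $i=s,\dots,1$, the job proceeds as follows.
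\begin{itemize}
\item It sends $\M{ask}(h,i)$ to its neighbours and awaits the answers.
A process answers at once. It returns its own $x_i$ if it has a job of
class $h$ that has computed $x_i$, and $\bot$ otherwise.
\item It lets $Y$ be the set of the strings received that differ from
$x_i$, and takes the least $j$ that \V{CF} provides for $x_i$ and $Y$.
\item It lets $x_{i-1}$ be a bit 0, followed by $j$ and $f_{x_i}(j)$ in
binary. This takes $1+(h+1+\log_2\ell_i)+(h+1)=\ell_{i-1}$ bits.
\end{itemize}
Finally, $\col=1^h\,0\,x_0$. No colour is a proper prefix of another
one. If $|\nbh|\le d$, the length of \col\ is at most
\[ L=5\lceil\log_2 d\rceil+7\ . \]

\subsection{The inner protocol}

An attempt runs through the prefixes of its colour. At the prefix $w$,
it settles its conflicts with the jobs whose colours branch off there.
The two sides act differently. A job with next bit 0 sends claims, and
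passes if no opponent has passed already (line 14). A job with next bit
1 passes, without communication, if it stores no claim of an opponent
(line 15). Neither side waits for the other to make a decision.

\subsection{The outer protocol}

A job that has passed all prefixes sends a lock to every neighbour (line
16). The lock names the one job of the neighbour that is exempt from it,
namely the job in the snapshot. Every other job of that neighbour is
stopped at line 17. If the neighbour is in \CS\ already, it delays its
reply until it leaves.

It is essential that a failure in the inner protocol does not renew the
snapshot. Otherwise, new jobs could keep joining the competition. Only a
failure at line 17 starts a new cycle.

\section{Verification of Safety} \label{safety}

We begin with two consequences of FIFO. Let $\beta$ be an attempt of
process $q$ that has $p$ as a neighbour.
\begin{description}
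\item[\V{F1}:] A claim or lock of $\beta$ is stored at $p$ from the
moment $p$ handles it until $p$ handles the \M{release} of $\beta$. If
$p$ adds $q$ to \V{wait} because of a claim, lock, or reply \M{no} sent
during $\beta$, then $q$ stays in \V{wait} precisely until $p$ handles
this \M{release}.
\item[\V{F2}:] Suppose that a job $J$ of $p$ with $q\in\nbh(J)$ has
completed line 11, and that $p$ stores a claim or lock of $\beta$. Then
$\beta$ had not ended when $q$ handled $\M{notify}(J)$. In particular,
$\beta$ belongs to a rival of $J$.
\end{description}
Fact \V{F1} holds because these messages are sent after all earlier
releases of $q$, and before the release of $\beta$. For \V{F2}, note
that $q$ answered the first \M{ask} of $J$ after it handled
$\M{notify}(J)$. As $p$ has handled this answer, it has handled every
release that $q$ sent to it earlier.

\begin{lemma} \label{colours}
If two conflicting jobs are alive at the same moment, and both have
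computed their colours by then, the colours differ.
\end{lemma}

\begin{proof}
This is clear if the classes differ. Otherwise, let the jobs compute
$x_s,\dots,x_0$ and $x'_{s'},\dots,x'_0$, say with $s\le s'$. We have
$x_s\ne x'_s$. Indeed, the strings contain different process numbers if
$s=s'$, and their first bits differ if $s<s'$.

Suppose that $i\ge1$ and $x_i\ne x'_i$. By symmetry, we may assume that
$x_i$ was computed later than $x'_i$. The subsequent $\M{ask}(h,i)$ was
answered after the computation of $x'_i$ and before the moment
considered. The answer was therefore $x'_i$. Consequently, $x_{i-1}$
encodes a pair $(j,a)$ with $a\ne f_{x'_i}(j)$, while $x'_{i-1}$ encodes
a pair $(j',a')$ with $a'=f_{x'_i}(j')$. This proves
$x_{i-1}\ne x'_{i-1}$. By induction, $x_0\ne x'_0$. \boks
\end{proof}

\begin{theorem} \label{pmx}
The algorithm satisfies \V{PMX} in every execution.
\end{theorem}

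\begin{proof}
Suppose that conflicting jobs $J$ of $p$ and $K$ of $q$ are both in \CS.
Let $\alpha$ and $\beta$ be their current attempts. Neither has sent its
release.

First, assume that each job is in the current snapshot of the other. By
Lemma \ref{colours}, the colours differ. As neither is a prefix of the
other, we may assume that $w0\preceq\col(J)$ and $w1\preceq\col(K)$ for
some $w$. Attempt $\alpha$ sent $\M{claim}(J,K,w)$, and $q$ replied
\M{ok}. Attempt $\beta$ passed the test of line 15 with $\pos=w$. If $q$
handled the claim before this test, the test would have failed, by
\V{F1}. If $q$ handled the claim after the test, it had $\job=K$ and
$J\in\seen$ and $w1\preceq\pos$, and it would have replied \M{no}.

In the remaining case, we may assume that $J$ is not in the snapshot of
$K$. Then $\beta$ sent $\M{lock}(X)$ to $p$ with $X\ne J$, and $p$ has
replied. Attempt $\alpha$ passed the test of line 17. If $p$ handled the
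lock before this test, the test would have failed, by \V{F1}. If $p$
handled it after the test, $p$ was in \CS, and it would not have replied
yet. \boks
\end{proof}

\section{Liveness} \label{liveness}

In this section, all sets \nbh\ have at most $d$ elements, where
$d\ge2$. We first count cycles and attempts. These counts hold in every
execution, without any assumption on crashes or delays. Time enters only
in Section \ref{waiting}.

\subsection{Counting the cycles}

\begin{lemma} \label{cycles}
A job has at most $d+1$ cycles.
\end{lemma}

\begin{proof}
Let $J$ be a job of $p$. Every cycle of $J$ but the last ends because,
at line 17, process $p$ finds a lock $(q,X)$ with $q\in\nbh(J)$ and
$X\ne J$, and adds $q$ to \V{wait}. It suffices to show that this
happens at most once for each $q$.

Let $t$ be the moment at which $q$ handled $\M{notify}(J)$. Let $\beta$
be the attempt that sent the lock, and let $\gamma$ be the cycle of
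$\beta$. As the lock was sent to $p$, process $p$ is a neighbour of $q$
during $\gamma$.

Suppose that $\gamma$ began after $t$. It began before $p$ found the
lock, and hence before $J$ was withdrawn. Therefore $J$ was in the set
\V{known} of $q$, and was put into the snapshot of $\gamma$. This gives
$X=J$, a contradiction. So $\gamma$ began before $t$. By \V{F2}, it had
not ended at $t$.

It follows that $\gamma$ is the unique cycle of $q$ that was in progress
at $t$. A cycle sends at most one lock to $p$. By \V{F1}, this lock has
been erased when $J$ begins its next cycle. \boks
\end{proof}

Let $\V{Seen}(J)$ be the union of all snapshots of $J$. By Lemma
\ref{cycles}, it has at most $D=d(d+1)$ elements.

\subsection{Counting the attempts}

When an attempt of $J$ fails, we \emph{blame} the attempts during which
the replies \M{no} were sent (line 14), or the attempt whose claim or
lock was selected (lines 15 and 17). By \V{F1}, the retreat lasts
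precisely until the releases of the blamed attempts have been handled.
These attempts have then ended, and their entries have been erased. This
proves:
\begin{description}
\item[\V{F3}:] An attempt is blamed for at most one failure of a given job.
\end{description}

\begin{lemma} \label{attempts}
A job makes at most $M=(d+1)^{4L+1}$ attempts.
\end{lemma}

\begin{proof}
Let $N(J,w)$ be the number of attempts of job $J$ in which \pos\ takes
the value $w$. We prove, by downward induction on $|w|\le L$, that
\begin{equation} \label{count}
N(J,w)\le (d+1)^{4(L-|w|)+1}\quad\mbox{for all jobs $J$.}
\end{equation}
The lemma is the case $w=\varepsilon$.

If $J$ gets no colour, or $w$ is not a prefix of it, then $N(J,w)=0$. If
$w=\col(J)$, every attempt counted is the last one of its cycle, so that
$N(J,w)\le d+1$ by Lemma \ref{cycles}. This covers the case $|w|=L$. Now
let $|w|<L$, and let $B$ be the bound in (\ref{count}) for length
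$|w|+1$.

Consider a job $J$ with $w0\preceq\col(J)$. An attempt of $J$ that
reaches $w$ proceeds to $w0$, or fails at line 14, or waits there
forever. The last case occurs at most once. A failure is blamed on an
attempt of a job $K\in\V{Seen}(J)$ that has reached $w1$. By \V{F3} and
the induction hypothesis,
\begin{equation} \label{zero}
N(J,w)\;\le\; N(J,w0)+1+\!\!\sum_{K\in\V{\scriptsize Seen}(J)}\!\! N(K,w1)
\;\le\;(D+1)B+1\ .
\end{equation}

Next, consider a job $J$ with $w1\preceq\col(J)$. An attempt of $J$ that
reaches $w$ proceeds to $w1$ or fails at line 15, in the same atomic
command. A failure is blamed on an attempt that has reached $w$ and
belongs to a job $K\in\V{Seen}(J)$ with $w0\preceq\col(K)$. Formula
(\ref{zero}) applies to these jobs $K$. By \V{F3}, we obtain
\[ N(J,w)\;\le\; B+D\bigl((D+1)B+1\bigr)\ . \]

In both cases, $N(J,w)\le(D+1)^2B\le(d+1)^4B$. This proves
(\ref{count}). \boks
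\end{proof}

\subsection{The waiting time} \label{waiting}

\begin{theorem} \label{main}
Assume that all sets \nbh\ have at most $d$ elements, where $d\ge2$. Let
$J$ be a job of process $p$. If $V(J)$ is live, $J$ completes. If $V(J)$
is timely from the start of $J$, then $J$ enters \CS\ within time
\[ 2(d+1)^3\,\Gamma+\bigl((4L+5)(d+1)^{4L+1}+2\max(1,\log^*p)\bigr)\Delta\ , \]
where $L=5\lceil\log_2d\rceil+7$.
\end{theorem}

\begin{proof}
Assume that $V(J)$ is timely from the start of $J$. The colouring takes
$s\le\max(1,\log^*p)$ round trips, each of at most $2\Delta$.

Consider an attempt of $J$ or of a rival of $J$. Its process and all its
neighbours are in $V(J)$. The attempt waits at most $L$ times at line
14, for replies that are sent immediately. It waits at most once at line
16, for replies that can be delayed only by a current critical section
of a neighbour. Finally, it may execute \CS\ itself. From any moment in
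the life of $J$ at which the attempt is in progress, it therefore ends
within $(2L+2)\Delta$, plus $2\Gamma$ if it ever reaches line 16.

All attempts blamed by $J$ belong to rivals of $J$. For claims and
locks, this is \V{F2}. A reply \M{no} is sent while $J$ is alive, by a
job that has $J$ in its snapshot. It follows that a retreat of $J$ lasts
at most $(2L+3)\Delta$, plus $2\Gamma$ if a blamed attempt ever reaches
line 16.

By Lemma \ref{attempts}, some attempt of $J$ succeeds, and the attempts
and retreats of $J$ take at most $(4L+5)M\Delta$, apart from the terms
with $\Gamma$. We count these terms separately. Job $J$ waits at most
$d+1$ times at line 16, with one term $\Gamma$ each. It retreats at most
$d$ times from line 17. Its other retreats blame attempts of jobs in
$\V{Seen}(J)$. At most $D(d+1)$ of these attempts reach line 16, and
each is blamed at most once by \V{F3}. The coefficient of $\Gamma$ is
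therefore at most
\[ (d+1)+2\bigl(d+d(d+1)^2\bigr)\;\le\;2(d+1)^3\ . \]

If $V(J)$ is merely live, the same argument shows that the colouring and
every attempt and retreat of $J$ terminate. Lemma \ref{attempts} then
implies that $J$ completes. \boks
\end{proof}

The number of messages is bounded as well, in every execution. Replies
included, a job causes at most $2+2s+(2L+3)M$ messages per neighbour.

\begin{remark}
If the conflicts are confined to a fixed graph with a given proper
colouring with $\chi\ge2$ colours, line 11 can be replaced by a single
round trip, and the proofs apply with $L=\lceil\log_2\chi\rceil$. The
waiting time becomes $O(d^3\Gamma)+d^{O(\log\chi)}\Delta$. This is
polynomial in $d$ for, e.g., bipartite and planar graphs.
\end{remark}

\subsection{What cannot be improved}

As mentioned above, no deterministic algorithm has failure locality one
\cite{ChS96,TsB94}. If $d+1$ mutually conflicting jobs start together,
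one of them may have to wait $d\Gamma$.

The term $\log^*p$ is needed for deterministic algorithms in which only
neighbours communicate. Place the processes $1,\dots,n$ on a ring in
any order, and give all of them a job at time 0. Let every message and
every critical section take exactly $\Delta$. If all jobs enter \CS\ by
time $T\Delta$, their entry times form a proper colouring with $T+1$
colours, computed in $O(T+1)$ synchronous rounds. Another $T$ rounds
reduce it to three colours. Linial \cite{Lin92} proved that colouring a
ring with three colours takes $\Omega(\log^*n)$ rounds. Therefore
$T=\Omega(\log^*n)$.

\section{Failure Locality Two for Every Algorithm} \label{any}

Let $A$ be any algorithm that satisfies \V{PMX} in all executions, for
some family of admissible sets \nbh. Let $R_p(\Gamma,\Delta)$ be a bound
on the lifetime of the jobs of $p$ in failure-free executions of $A$. We
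assume nothing about the progress of $A$ after a crash.

\subsection{The transformation}

We run $A$, with its own messages, beside a simple protocol with
tickets. The tickets provide failure locality two. A job that is
admitted by $A$ gets top priority. To keep such jobs from starving the
others, a job may use $A$ only with the permission of all its
neighbours.

The code is in Figure \ref{trans}. A process is \emph{contending} when
its variable \V{ticket}, initially 0, is positive. It answers a
\M{query} at once with the value of \V{ticket}. Its priority \V{prio} is
$(0,p)$ if \V{fast} holds, and $(\V{ticket},p)$ otherwise. Priorities
are ordered lexicographically, and the smaller one prevails. The
messages \M{lock}, \M{ok} and \M{release} are handled as in Figure
\ref{rcv}, except that a lock now carries a priority. We write
$\V{blocked}(\pi)$ if a lock with a priority less than $\pi$ from a
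member of \nbh\ is stored.

\begin{figure}[t]
\begin{tab}
20 \> get \nbh\ ; $\job:=$ a new name ; $\V{fast}:=\V{false}$ ;\\
   \> send \M{query} and $\M{req}(\job)$ to all of \nbh\ ;
      \K{await} all answers to \M{query} ;\\
   \> $\V{ticket}:=1+{}$ the maximum of 0 and the answers .\\
21 \> \K{await} $\neg\,\V{blocked}(\V{prio})$ .\\
22 \> $\pi:=\V{prio}$ ; send $\M{lock}(\pi)$ to all of \nbh\ ;
      \K{await} all replies .\\
23 \> \K{if} $\V{blocked}(\pi)$ \K{then} send \M{release} to all of \nbh\ ;
      \K{goto} 21 \K{endif} .\\
24 \> \CS\ .\\
25 \> send \M{ok} to all of \V{prom} ; send \M{release} to all of \nbh\ ;\\
   \> \K{if} \V{fast} \K{then} leave the critical section of $A$ \K{endif} ;\\
   \> $\V{ticket}:=0$ ; $\nbh:=\V{prom}:=\emptyset$ ; \K{goto} 20 .
\end{tab}
\caption{The steps of a job in the transformed algorithm}\label{trans}
\end{figure}

An attempt now runs from line 22 to the next release. The attempt and
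its locks are called \emph{fast} if $\pi=(0,p)$, and \emph{ordinary}
otherwise. A contending process $p$ is \emph{overruled} when it stores
an ordinary lock from a member of \nbh\ with a priority less than
$(\V{ticket},p)$. Three rules connect the code with $A$.
\begin{enumerate}
\item Process $p$ answers $\M{req}(K)$ from $q$ by $\M{gra}(K)$ at the
first moment at which $p$ is not contending, or $q\notin\nbh$, or $p$ is
overruled. It keeps only the latest request of $q$.
\item A contending job is submitted to $A$, once and with the same set
\nbh, as soon as it has received $\M{gra}(\job)$ from all neighbours and
the component of $A$ at its process is idle.
\item When $A$ admits a submitted job to its critical section, the
process sets $\V{fast}:=\V{true}$ if that job is still alive. Otherwise,
it leaves the critical section of $A$ at once.
\end{enumerate}

\begin{theorem} \label{transform}
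The transformed algorithm satisfies \V{PMX} and has failure locality
two. If all sets \nbh\ have at most $d$ elements and the execution is
failure free, a job of $p$ completes within time
\[ 2R_p(2\tau,\Delta)+(2d+3)\tau\ ,\qquad
   \mbox{where }\tau=2\Gamma+3\Delta\ . \]
\end{theorem}

\subsection{Proof of Theorem \ref{transform}}

\emph{Safety.} Suppose that two conflicting jobs are in \CS. Their
current attempts have different priorities. Consider the lock with the
smaller one. If the other process handled it before its test at line 23,
the test would have failed. If it handled it afterwards, it would not
have replied yet.

\medbreak\noindent\emph{Fast attempts do not fail.} Suppose that a fast
attempt $\alpha$ fails because of a lock of an attempt $\beta$. Then
$\beta$ is fast, and the two jobs conflict. By FIFO, $\beta$ had not
ended when its process replied to the lock of $\alpha$. It began before
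the test of $\alpha$. The two attempts therefore overlap. Both take
place inside the critical section of $A$, which contradicts \V{PMX} for
$A$. In particular, a job makes at most one fast attempt.

\medbreak\noindent\emph{Every job makes finitely many attempts.} Let $J$
be a job of $p$ that has a ticket. Call a job $K$ a \emph{senior} of $J$
if a lock of $K$ ever overrules $p$ during $J$. Process $p$ answered the
query of $K$ before $J$ got its ticket, for otherwise $K$ would have the
larger ticket. Hence $J$ has finitely many seniors.

We use well-founded induction on the pair $(\V{ticket},p)$. We may thus
assume that the seniors of $J$ send only finitely many locks. We also
have:
\begin{description}
\item[\V{F4}:] If, from some moment onward, $J$ is always contending and
never overruled, then $p$ receives only finitely many fast locks from
members of $\nbh(J)$.
\end{description}
Indeed, from that moment, $p$ sends no \M{gra} to these processes. Every
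job that sends a fast lock to $p$ needs a \M{gra} of $p$, and sends only
one such lock.

Suppose that $J$ makes infinitely many attempts. They are all ordinary.
After $p$ has handled its last lock of a senior, it passes line 21
again. From then on, it is never overruled. By \V{F4}, only finitely
many locks can ever block $J$. In view of line 21, however, every
failure needs a lock that arrived during the failing attempt. This is a
contradiction.

\medbreak\noindent\emph{Failure locality.} Suppose that $V(J)$ is live
and that $J$ never completes. Job $J$ gets its ticket. As in \V{F2},
with \M{query} in the role of \M{notify} and \M{ask}, every lock from a
neighbour that $p$ stores afterwards belongs to a rival. All attempts of
$J$ and its rivals end, because they wait only for replies and critical
sections in $V(J)$. So each of these locks is eventually erased.

The seniors of $J$ send finitely many locks. Hence $J$ is eventually
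never overruled. By \V{F4}, it is eventually never blocked. It then
passes lines 21 and 23 and completes, a contradiction.

\medbreak\noindent\emph{The waiting time.} Let the execution be failure
free. An attempt lasts at most $2\Gamma+2\Delta$. Its locks are
therefore erased within $\tau$ of its start.

We first show that a critical section of $A$ lasts at most $2\tau$.
Suppose that $A$ admits a living job at time $t$. The earlier fast
attempts of conflicting jobs have ended, their locks are erased by
$t+\Delta$, and no new ones start until the job completes. An attempt of
the job that is in progress at $t$ ends by $t+\tau$. By that time, the
job has completed or begun its fast attempt, which succeeds. It follows
that the component of $A$ at $p$ is idle within $R=R_p(2\tau,\Delta)$ of
every submission.

We next bound the time for which a process $q$ withholds a \M{gra}.
Suppose that it does so from time $t$ onward. In this period, its job is
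contending and not overruled, and $q$ sends no \M{gra} to its
neighbours. A fast attempt of a conflicting job that starts in this
period must therefore belong to a job that was alive at $t$. There are
at most $d$ such attempts. After $t+\tau$, only their locks can block
$q$. Each of them causes at most $\tau$ of waiting at line 21, and at
most one failed attempt. The successful attempt takes at most $\tau$.
The period thus ends by $t+(2d+2)\tau$.

Now let a job of $p$ start at time $t_0$. Unless it completes earlier,
it has its ticket and all permissions by $t_0+(2d+3)\tau$. The previous
submission of $p$ was made by $t_0$, so the component of $A$ is free for
the job by $t_0+R$. The job is therefore submitted by
$t_0+R+(2d+3)\tau$. Within a further time $R$, the component of $A$ is
idle again, and by rule 3 the job has completed. \boks

\subsection{A quadratic algorithm}

\begin{theorem} \label{quadratic}
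Assume that the processes know a bound $d\ge2$ on the sizes of all sets
\nbh. There is a deterministic algorithm that satisfies \V{PMX}, has
failure locality two, and in failure-free executions completes every job
of process $p$ within time $O(d^2(\Gamma+\Delta)+\Delta\log^*p)$.
\end{theorem}

\begin{proof}
By Theorem \ref{transform}, it suffices to construct an algorithm $A$
that satisfies \V{PMX} and this time bound. We adapt the double doorway
of \cite{ChS95} to changing neighbours.

Fix a prime $P$ with $9d<P\le 18d$. The number of colours is less than
$2^{L+1}\le2^{13}d^5<P^5$. We can therefore assign distinct monic
polynomials of degree 5 over $\mathbb{Z}/P\mathbb{Z}$ to the colours. A
job takes five steps.
\begin{enumerate}
\item[(a)] It computes a colour as in Section \ref{colouring}. Let $g$
be the polynomial of this colour.
\item[(b)] It sends \M{knock} to its neighbours and awaits all replies.
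A process replies at once, unless the sender is its neighbour and its
own job has completed (b). In that case, it replies when this job ends.
\item[(c)] It waits until it stores no flag of a neighbour. It then
sends \M{flag} to its neighbours and awaits the acknowledgements. A flag
is acknowledged at once, and is stored until it is withdrawn. The
\emph{mates} of the job are the jobs of neighbours whose flags it
handles between sending its own flag and handling the last
acknowledgement.
\item[(d)] In rounds $i=0,\dots,P$, it sends a value to its mates and
awaits their values. An undecided job sends $g(i)$, and decides on this
value if no mate sends the same value in that round. A decided job
repeats its decision.
\item[(e)] It waits until the mates with smaller decisions have
withdrawn their flags. It then executes \CS, withdraws its flag, and
ends.
\end{enumerate}

A job cannot send its flag while it stores the flag of a conflicting
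job. The flags of mates therefore \emph{cross}: each is sent before the
other is handled. Conversely, if the flags of two conflicting jobs
cross, FIFO implies that each job handles the flag of the other before
the acknowledgement from the other's process. So two conflicting jobs
are mates precisely when their flags cross. The relation is thus
symmetric, and a job has at most one mate per neighbour. Mates are both
alive when the later flag is sent, so that they have different colours
by Lemma \ref{colours}.

A mate can prevent a decision in at most 4 of the rounds $0,\dots,P-1$
while it is undecided, because the difference of the two polynomials is
nonzero of degree at most 4. It can do so in at most 5 of these rounds
after it has decided. As $9d<P$, all decisions are made before round
$P$, and that round reports them. By the rule for deciding, mates decide
on different values. If two conflicting jobs were in \CS\ together,
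their flags would have crossed. They would be mates, which contradicts
(e). This proves \V{PMX}.

Now let the execution be failure free. Let $t_J$ be the time at which
job $J$ sends its flag. Mates $J$ and $K$ satisfy $t_K\le t_J+\Delta$.
By induction on $i$, every job $J$ sends its value of round $i$ by time
$t_J+2(i+1)\Delta$. By induction on $c$, a job $J$ with decision
$c\in\{0,\dots,P-1\}$ ends by time
\[ t_J+2(P+2)\Delta+(c+1)(\Gamma+2\Delta)\ . \]
So every job ends within $T=O(d(\Gamma+\Delta))$ of sending its flag.

Suppose that $J$ completes (b) at time $t$. Until $J$ ends, no
conflicting job that starts after $t$ can complete (b). After
$t+\Delta$, job $J$ is therefore held up at (c) only by flags of jobs
that were alive at $t$. There are at most $d$ of these flags, and each
is stored for at most $T+\Delta$. Hence $J$ ends by $t+T'$, where
$T'=(d+1)(T+\Delta)$. As this holds for all jobs, step (b) takes at most
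$T'+2\Delta$. Step (a) takes at most $2\max(1,\log^*p)\Delta$. The sum
of these bounds is as required. \boks
\end{proof}

\section{Conclusions} \label{conclusion}

The optimal failure locality does not require waiting times that grow
linearly with the system. When neighbourhoods have bounded size, a
process can be given a deadline that depends only on this size, on the
iterated logarithm of its own number, and on the speeds within distance
two. The reason is that a job need not wait for the jobs that did not
see it arrive. It can afford to lose once to each neighbour instead.

For the failure-free waiting time, Theorem \ref{transform} separates the
two design goals. One can optimize an algorithm without regard to
crashes, and add failure locality two afterwards. Any improvement of the
quadratic bound therefore carries over.

The main open question is whether the term $d^{O(\log d)}$ of Theorem
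\ref{main} can be made polynomial by a deterministic algorithm. In our
analysis, every bit of the colour costs a factor polynomial in $d$,
because an attempt that fails at one bit must repeat the earlier ones.
We know of no lower bound that is superlinear in $d$. It is also open
whether a single algorithm can meet the bounds of Theorems \ref{main}
and \ref{quadratic} together.

\end{document}
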